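# Which Bandwidth Priors Make the Average Log-Bayes Factor Test Consistent at a Fixed Bandwidth?

Claude

*Autonomous unpublished manuscript*

**Abstract:** The average log-Bayes factor (ALB) test of Merchant and Hart compares two densities using a kernel induced by a bandwidth prior. We ask which kernels make the test consistent when the bandwidth does not shrink. Let $L$ be a continuous, strictly positive, positive definite kernel, and put $\kappa=L/L(0)$. We show that the limit of ALB is nonnegative for all pairs of compactly supported densities if and only if $\kappa(x-y)/\kappa(x)+\kappa(x-y)/\kappa(y)-1$ is positive semidefinite. For the univariate $t_\nu$ kernels generated by Merchant and Hart's priors, this holds exactly when $\nu\le5$. For these $\nu$, the permutation test is consistent against every alternative with a finite logarithmic moment, however the bandwidth is chosen within a fixed compact subinterval of $(0,\infty)$. For $\nu>5$, for the Gaussian kernel, and for the bivariate product $t_3$ kernel, every fixed bandwidth has smooth alternatives against which power tends to 0.

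**Keywords:** Bayes factors; permutation tests; consistent tests; positive definite kernels; similarity-sensitive entropy

## 1. Introduction

Ref. [1] tests equality of two densities with ALB, an average of leave-one-out log-Bayes factors. A prior on the bandwidth of a Gaussian kernel turns that kernel into a heavier-tailed one. For the family of priors proposed there, the result is a $t$-density with $\nu$ degrees of freedom. Heavy tails are recommended because they help likelihood cross-validation [2], and consistency is proved for Hall's kernel with a bandwidth that tends to 0.

That bandwidth is computed from the pooled sample, so it need not be small relative to the features that distinguish the two densities. It is therefore natural to ask what ALB estimates at a given bandwidth. Is it at least positive whenever the densities differ?

For quadratic statistics the corresponding question is settled. Refs. [3,4] give tests that are consistent at a fixed bandwidth, and Ref. [5] shows that a continuous positive definite function separates all distributions precisely when its spectral measure has full support. Gaussian and $t$ kernels all qualify. We find that ALB behaves differently. There is again an exact criterion, but the Gaussian kernel fails it, and the $t$ kernels satisfy it if and only if $\nu\le5$.

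The closest earlier work concerns entropy. The limit of ALB is a Jensen gap of the functional $-\int\log(\kappa*\mu)\,d\mu$, which is the order-one similarity-sensitive entropy of [6]. Ref. [7] conjectured that this entropy is concave for positive definite similarities obeying a multiplicative triangle inequality. Ref. [8], cited here from memory, gives a counterexample and proves concavity for Laplace-type similarities on the line. Our Lemma A1 gives a necessary and sufficient condition for concavity, valid for every invertible symmetric similarity matrix with positive entries. We know of no earlier criterion of this kind, or of the threshold $\nu=5$.

## 2. Methodology

Let $\mathbf X=(X_1,\dots,X_m)$ and $\mathbf Y=(Y_1,\dots,Y_n)$ be independent random samples from densities $f$ and $g$ on $\mathbb R^d$, and let $\mathbf Z$ be the pooled sample. We suppose that $m/(m+n)\to\rho\in(0,1)$ and write $f_\rho=\rho f+(1-\rho)g$. The kernel satisfies the following condition.

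**(A)** $L$ is a continuous, strictly positive, even, positive definite probability density.

This covers every average of Gaussian kernels over a bandwidth prior $\pi$ with $\int h^{-d}\pi(dh)<\infty$. Put $\kappa=L/L(0)$ and $\kappa_b=\kappa(\cdot/b)$.

### 2.1. The Statistic and Its Limit

For data $\mathbf U=(U_1,\dots,U_k)$, define

$$CV(b|\mathbf U)=\frac1k\sum_{i=1}^k\log\Big[\frac1{(k-1)b^d}\sum_{j\ne i}L\Big(\frac{U_i-U_j}b\Big)\Big].$$

The statistic of [1] is

$$ALB=\frac m{m+n}CV(b|\mathbf X)+\frac n{m+n}CV(b|\mathbf Y)-CV(b|\mathbf Z).$$

Fix $\alpha\in(0,1)$ and let $t_{m,n}$ be the $1-\alpha$ quantile of its permutation distribution. The *ALB test* rejects when $ALB\ge t_{m,n}$ or, as [1] recommends, when $ALB\ge\max(0,t_{m,n})$. Our results hold for both versions.

For a probability distribution $\mu$, let $\Phi_b(\mu)=\int\log(\kappa_b*\mu)\,d\mu$. Under the conditions of Appendix A.5, $ALB$ converges at a fixed bandwidth to

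$$D_b(f,g)=\rho\,\Phi_b(f)+(1-\rho)\,\Phi_b(g)-\Phi_b(f_\rho),$$

that is,

$$D_b(f,g)=\rho\int f\log\frac{\kappa_b*f}{\kappa_b*f_\rho}+(1-\rho)\int g\log\frac{\kappa_b*g}{\kappa_b*f_\rho}.$$

This resembles a Jensen–Shannon divergence. However, the densities inside the logarithms are smoothed and those outside are not, so the information inequality does not determine its sign.

### 2.2. A Criterion for the Kernel

For a symmetric function $M$ and a finitely supported real function $w$, write $M[w]=\sum_{x,y}M(x,y)w(x)w(y)$. We write $M\succeq0$ if $M[w]\ge0$ for all $w$, and $M\succeq M'$ if $M-M'\succeq0$. Define

$$T(x,y)=\frac{\kappa(x-y)}{\kappa(x)}+\frac{\kappa(x-y)}{\kappa(y)}-1.\tag{1}$$

**Theorem 1.** *Assume (A), and fix $b>0$ and $\rho\in(0,1)$.*

*(i) If $T\succeq0$, then $D_b(f,g)\ge0$ for all compactly supported densities $f$ and $g$.*

*(ii) Otherwise, there are infinitely differentiable, compactly supported densities with $D_b(f,g)<0$.*

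The criterion involves neither $b$ nor $\rho$. Its source is an identity that expresses the second derivative of $\Phi_b$ at any distribution as an average of second derivatives at point masses.

Two points suffice to rule out the univariate Gaussian kernel. In that case

$$T(3,3)=2e^{9/2}-1<180,\qquad T(4,4)=2e^8-1<5961,\qquad T(3,4)=e^4+e^{15/2}-1>1861,$$

so $T(3,4)^2>T(3,3)\,T(4,4)$.

### 2.3. The Effect of the Prior

Let $d=1$. The priors proposed in [1] for the Gaussian bandwidth are

$$\pi_0(h)\propto h^{-(\nu+1)}\exp\{-\nu/(2h^2)\},\qquad \nu>0,$$

and they produce the $t_\nu$ kernel, $\kappa(x)=(1+x^2/\nu)^{-(\nu+1)/2}$. We say that $f$ and $g$ have a *finite logarithmic moment* if $\int\log(2+|x|)\{f(x)+g(x)\}\,dx<\infty$.

**Theorem 2.** *For the univariate $t_\nu$ kernel, $T\succeq0$ if and only if $\nu\le5$. If $\nu\le5$, then $D_b(f,g)>0$ for every $b>0$, every $\rho\in(0,1)$, and all distinct densities $f$ and $g$ with a finite logarithmic moment.*

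The number 5 comes from an angle. After rescaling, $1/\kappa(z)=(1+z^2)^{(\nu+1)/2}$, and positivity of $T$ forces this function to have nonnegative real part in the strip $|\operatorname{Im}z|<1/2$. The argument of $1+z^2$ approaches $\pi/6$ in that strip, which requires $(\nu+1)/2\le3$. Most of the proof is devoted to showing that this necessary condition is also sufficient.

### 2.4. Consequences for the Test

**Theorem 3.**

*(i) Let $L$ be the univariate $t_\nu$ kernel with $\nu\le5$, and let $0<b_0\le b_1<\infty$. Let the bandwidth be any measurable function of the data with values in $[b_0,b_1]$. Then the power of the ALB test tends to 1 for all distinct $f$ and $g$ with a finite logarithmic moment.*

*(ii) Let $L$ satisfy (A), and suppose that $T$ is not positive semidefinite. For every fixed bandwidth there are distinct, infinitely differentiable, compactly supported densities for which the power tends to 0.*

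In (i) the bandwidth may depend on the sample labels, and it may or may not be recomputed for each permutation. Part (ii) applies to the Gaussian kernel and to $t_\nu$ with $\nu>5$. It does not conflict with the consistency result of [1], where the bandwidth tends to 0.

## 3. The Bivariate Test

The bivariate extension in [1] uses a product of two $t_3$ kernels. Each factor satisfies the criterion, but the product does not.

**Corollary 1.**

*(i) The conclusion of Theorem 3(ii) holds for a product of $d$ univariate $t_\nu$ kernels whenever $d(\nu+1)>6$, with any fixed bandwidths in the $d$ coordinates. In particular, it holds for the bivariate product $t_3$ kernel.*

*(ii) The conclusion of Theorem 3(i) holds in $\mathbb R^2$ for the spherical $t_2$ kernel, $\kappa(x)=(1+|x|^2/2)^{-2}$.*

The kernel in (ii) arises by giving the two coordinates a common Gaussian bandwidth with prior $\pi_0$ and $\nu=2$. The product kernel arises from independent bandwidths.

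## 4. Conclusions and Future Work

The bandwidth prior decides whether the quantity estimated by ALB is a divergence. In the univariate family of [1], it is one exactly when $\nu\le5$. This gives a reason for preferring heavy-tailed kernels that does not involve cross-validation.

The counterexamples that we construct put most of their mass near one point, and we make no claim that the negative limits are large. We have also not decided whether Hall's kernel, proportional to $\exp\{-\frac12\log^2(1+|x|)\}$, satisfies the criterion. Appendix A.6 shows that it is a Gaussian scale mixture, so Theorem 1 reduces that question to the positivity of one explicit function. The exact thresholds for multivariate $t$ kernels are also open.

## Appendix A

### Appendix A.1. Reduction to Point Masses

Let $S$ be a finite set, and let $W$ be a symmetric invertible matrix indexed by $S$, with positive entries and unit diagonal. For probability vectors $\mu$, put $\Phi(\mu)=\sum_x\mu_x\log(W\mu)_x$. The second derivative of $\Phi$ in direction $u$ is

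$$H_\mu(u)=2\sum_xu_xv_x-\sum_x\mu_xv_x^2,\qquad v_x=\frac{(Wu)_x}{(W\mu)_x}.\tag{A1}$$

For $z\in S$, define $T_z(x,y)=W_{xy}/W_{xz}+W_{xy}/W_{yz}-1$.

**Lemma A1.** *$\Phi$ is convex on the probability simplex if and only if $T_z\succeq0$ for all $z$. More precisely:*

*(a) If all $T_z\succeq0$, then $H_\mu(u)\ge0$ for all $\mu$ and $u$.*

*(b) If, for some $C>0$, $(Ww)_y^2\le C\,T_z[w]$ for all $w,y,z$, then*

$$H_\mu(u)\ge C^{-1}\sum_{y,z}\mu_y\mu_zW_{yz}^2(v_y-v_z)^2 .$$

*(c) If some $T_z$ is not positive semidefinite, then $H_\mu(u)<0$ for some strictly positive $\mu$ and some $u$ with $\sum_xu_x=0$.*

**Proof.** Fix $z$, and write $w^\circ=w-(Ww)_z\delta_z$. Since $T_z(z,y)=W_{zy}$ and $T_z(z,z)=1$, we have $T_z[w^\circ]=T_z[w]-(Ww)_z^2$. Hence (A1) gives

$$H_{\delta_z}(w)=T_z[w]+\Big(\sum_xw_x\Big)^2-(Ww)_z^2=T_z[w^\circ]+\Big(\sum_xw_x\Big)^2.\tag{A2}$$

Given $\mu$ and $u$, take $v$ from (A1) and define vectors $u^z$ by

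$$(Wu^z)_x=v_xW_{xz},\qquad x\in S.$$

Then $W\sum_z\mu_zu^z=Wu$, so $\sum_z\mu_zu^z=u$. Also $H_{\delta_z}(u^z)=2\sum_xu^z_xv_x-v_z^2$. Averaging over $z$ yields

$$H_\mu(u)=\sum_z\mu_zH_{\delta_z}(u^z).\tag{A3}$$

Part (a) follows from (A2) and (A3).

For (b), note that $(W(u^z)^\circ)_y=W_{yz}(v_y-v_z)$. By (A2), $H_{\delta_z}(u^z)\ge C^{-1}W_{yz}^2(v_y-v_z)^2$ for every $y$. Average over $y$ and $z$ with respect to $\mu$.

For (c), suppose that $T_z[w]<0$, and take $u=w-(\sum_xw_x)\delta_z$. Then $\sum_xu_x=0$ and $u^\circ=w^\circ$, so

$$H_{\delta_z}(u)=T_z[w^\circ]\le T_z[w]<0.$$

By continuity, $H_\mu(u)<0$ for strictly positive $\mu$ near $\delta_z$. ∎

**Proof of Theorem 1.** By rescaling, take $b=1$ and write $\Phi=\Phi_1$. For finite $S\subset\mathbb R^d$, let $W_{xy}=\kappa(x-y)$. The Fourier transform of $\kappa$ is continuous, nonnegative, and positive on some open set. A nonzero trigonometric polynomial cannot vanish on an open set, so $W$ is invertible. Moreover, $T_z(x,y)=T(x-z,y-z)$.

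(i) Put $u=f-g$, $\mu_s=sf+(1-s)g$ and $\varphi(s)=\Phi(\mu_s)$. Since $\min(\kappa*f,\kappa*g)\le\kappa*\mu_s\le1$, dominated convergence shows that $\varphi$ is continuous on $[0,1]$. For $0<s<1$, the function $v=(\kappa*u)/(\kappa*\mu_s)$ satisfies $|v|\le1/\min(s,1-s)$. Differentiation under the integral gives

$$\varphi''(s)=2\int v\,du-\int v^2\,d\mu_s.\tag{A4}$$

Approximate $f$ and $g$ weakly by finitely supported distributions. The corresponding functions $v$ obey the same bound and converge locally uniformly. Thus (A4) is a limit of expressions (A1), which are nonnegative by Lemma A1(a). It follows that

$$D_1(f,g)=\rho\varphi(1)+(1-\rho)\varphi(0)-\varphi(\rho)\ge0.$$

(ii) Choose a finite set $S\ni0$ on which $T$ is not positive semidefinite, and take $\mu$ and $u$ from Lemma A1(c). For small $\epsilon>0$, the vectors $\mu+(1-\rho)\epsilon u$ and $\mu-\rho\epsilon u$ are probability distributions whose $\rho$-mixture is $\mu$. For this pair,

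$$D_1=\tfrac12\rho(1-\rho)\epsilon^2H_\mu(u)+o(\epsilon^2)<0.$$

Convolve both with a sufficiently narrow, smooth, compactly supported density. The inequality persists, because $\Phi$ is weakly continuous on distributions supported in a fixed compact set. ∎

The same argument gives strict positivity under an additional condition.

**Lemma A2.** *Let $L$ be a univariate or spherical $t$ kernel. Suppose that, for some $C<\infty$,*

$$(\kappa*w)(y)^2\le C\,T[w]\quad\text{for all } y \text{ and all finitely supported } w.\tag{A5}$$

*Then $D_b(f,g)>0$ for all $b>0$ and all distinct $f,g$ with a finite logarithmic moment.*

**Proof.** Again take $b=1$. Both $\kappa*f$ and $\kappa*g$ are bounded below by a constant times a negative power of $2+|x|$. The moment condition therefore justifies the continuity of $\varphi$ and (A4). By translation, (A5) implies the hypothesis of Lemma A1(b). The approximation used above now gives

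$$\varphi''(s)\ge C^{-1}\iint\kappa(y-z)^2\{v(y)-v(z)\}^2\,d\mu_s(y)\,d\mu_s(z).$$

If the right side vanishes, then $v$ equals a constant $c$ almost everywhere with respect to $\mu_s$. The signed measure $\eta=u-c\mu_s$ then satisfies $\int(\kappa*\eta)\,d\eta=0$. As a Gaussian scale mixture, $\kappa$ has a strictly positive Fourier transform, so $\eta=0$. Taking total masses gives $c=0$, and hence $f=g$. Thus $\varphi''>0$ on $(0,1)$ whenever $f\ne g$. ∎

### Appendix A.2. Positivity When $\nu\le5$

Rescale so that $\kappa(x)=(1+x^2)^{-\beta}$, where $\beta=(\nu+1)/2>1/2$. Write

$$t=x-y,\qquad p=xy,\qquad q=1+t^2,\qquad q_x=1+x^2,\qquad q_y=1+y^2,$$

and put $E_\gamma=q_x^\gamma+q_y^\gamma-q^\gamma$. Then $T=q^{-\beta}E_\beta$.

Sums, products and real parts of Hermitian positive semidefinite kernels are positive semidefinite, as is any kernel $a(x)\overline{a(y)}$. For $\gamma\ge0$, the functions $(1\pm it)^{-\gamma}$ are characteristic functions. The following kernels are therefore positive semidefinite:

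$$p,\qquad q^{-\gamma}\ \ (\gamma\ge0),\qquad(1-it)q^{-\gamma}\ \ (\gamma\ge1),\qquad(q+\lambda)^{-1}\ \ (\lambda>0).\tag{A6}$$

Call a kernel $M$ *$\beta$-positive* if $q^{-\beta}M\succeq0$.

**Three polynomial identities.** From

$$q_x+q_y=q+1+2p,\qquad q_xq_y=q+2p+p^2,\tag{A7}$$

we obtain $E_0=1$ and

$$E_1=1+2p,\qquad E_2=1+4qp+2p^2,\qquad E_3=(1+2p)(1-p)^2+9qp^2+6q^2p.$$

The factor $(1-p)^2$ is not positive semidefinite. To deal with it, define

$$A=\operatorname{Re}\big[(1-it)(1-x^2+ix)(1-y^2-iy)\big]=(1-p)^2+qp,$$

$$B=\operatorname{Re}\big[(1-it)(2x-i)(2y+i)\big]=4p-1+2q.$$

By (A6), $q^{-\gamma}A\succeq0$ and $q^{-\gamma}B\succeq0$ for $\gamma\ge1$. Substitution gives

$$\begin{aligned}E_1-2p&=1,\\ E_2-2pq&=1+2qp+2p^2,\\ E_3-2pq^2&=(1+2p)A+qp\,(B+3p+2q).\end{aligned}$$

Inspecting these term by term, we conclude the following.

- **P1.** For $k=1,2,3$ and $\beta\ge k-1$, the kernel $E_k-2pq^{k-1}$ is $\beta$-positive.
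- **P2.** For $k=0,1,2$ and $\beta\ge k$, the kernel $E_k-1$ is $\beta$-positive.

**Integer $\beta$.** Properties P2 and P1, respectively, give

$$T\succeq\kappa(x-y)\quad(\beta=1,2),\qquad\qquad T\succeq2p/q\quad(\beta=3).\tag{A8}$$

**Noninteger $\beta$.** Let $k-1<\beta<k$ with $k\in\{1,2,3\}$. We use the classical representation

$$s^\beta=c_\beta\int_0^\infty\frac{s^k}{s+\lambda}\,\lambda^{\beta-k}\,d\lambda,\qquad s>0,$$

in which $c_\beta>0$. It gives $E_\beta=c_\beta\int_0^\infty G_\lambda\,\lambda^{\beta-k}d\lambda$, where

$$G_\lambda=\frac{q_x^k}{q_x+\lambda}+\frac{q_y^k}{q_y+\lambda}-\frac{q^k}{q+\lambda}.$$

Clearing the first two denominators yields

$$(q_x+\lambda)(q_y+\lambda)G_\lambda=q_xq_yE_{k-1}+\lambda E_k+\lambda q^{k-1}\,\frac{q_xq_y-qE_1}{q+\lambda}.$$

By (A7), $q_xq_y-qE_1=p^2+2p-2pq$. Writing $q/(q+\lambda)=1-\lambda/(q+\lambda)$, we arrive at

$$(q_x+\lambda)(q_y+\lambda)G_\lambda=q_xq_yE_{k-1}+\lambda\,(E_k-2pq^{k-1})+\lambda q^{k-1}\,\frac{p^2+2(1+\lambda)p}{q+\lambda}.\tag{A9}$$

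The second term on the right is $\beta$-positive by P1, and the third is $\beta$-positive by (A6). By P2, the first is $q_xq_y$ plus a $\beta$-positive kernel. Division by $(q_x+\lambda)(q_y+\lambda)$ preserves positivity. Thus, with $a_\lambda(x)=q_x/(q_x+\lambda)$,

$$T\succeq c_\beta\int_1^2a_\lambda(x)a_\lambda(y)\,\kappa(x-y)\,\lambda^{\beta-k}\,d\lambda\succeq0.\tag{A10}$$

This proves that $T\succeq0$ for every $\beta\in(1/2,3]$.

### Appendix A.3. Strict Positivity When $\nu\le5$

We verify (A5). For $\beta=1,2$, the Cauchy–Schwarz inequality and (A8) give

$$(\kappa*w)(y)^2\le\sum_{x,x'}\kappa(x-x')w(x)w(x')\le T[w].$$

The remaining cases use a Fourier estimate. Let $h$ be holomorphic on $|\operatorname{Im}z|<1$ and $O(1/|z|)$ at infinity in $|\operatorname{Im}z|\le3/4$. Let $\|h\|^2$ be the sum of its squared $L_2$ norms on the lines $\operatorname{Im}z=\pm3/4$. Then, for $\gamma>1/2$,

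$$\Big|\sum_xh(x)w(x)\Big|^2\le C_\gamma\|h\|^2\,(q^{-\gamma})[w].\tag{A11}$$

To see this, write $h(x)=\int e^{i\omega x}\eta(\omega)\,d\omega$. A contour shift and Plancherel's theorem give $\int|\eta|^2e^{3|\omega|/2}d\omega\le C\|h\|^2$. The spectral density $j$ of $(1+t^2)^{-\gamma}$ is positive, continuous, and asymptotic to a constant times $|\omega|^{\gamma-1}e^{-|\omega|}$. Hence $j(\omega)\ge ce^{-3|\omega|/2}$. With $\hat w(\omega)=\sum_xw(x)e^{i\omega x}$, (A11) follows from

$$\Big|\int\eta\,\hat w\Big|^2\le\int\frac{|\eta|^2}{j}\int j\,|\hat w|^2 .$$

For noninteger $\beta$, apply (A11) with $\gamma=\beta$, with $a_\lambda w$ in place of $w$, and with

$$h(x)=\frac{\kappa(x-y)}{a_\lambda(x)}=\kappa(x-y)\Big(1+\frac\lambda{1+x^2}\Big).$$

Here $\|h\|$ is bounded uniformly in $y\in\mathbb R$ and $\lambda\in[1,2]$. Integrating over $\lambda$ and using (A10) gives (A5).

For $\beta=3$, write $\kappa(x-y)=\kappa(y)\kappa(x)+x\,h_y(x)$. The singularity of $h_y$ at 0 is removable, and $\|h_y\|$ is bounded uniformly in $y$. Since $T(0,x)=\kappa(x)$ and $T(0,0)=1$, the Cauchy–Schwarz inequality gives $\{\sum_x\kappa(x)w(x)\}^2\le T[w]$. Applying (A11) with $\gamma=1$ to the weights $xw(x)$, and then (A8), gives

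$$\Big|\sum_xx\,h_y(x)w(x)\Big|^2\le C\,(p/q)[w]\le C\,T[w].$$

These two bounds imply (A5). Lemma A2 now proves the second assertion of Theorem 2.

### Appendix A.4. Failure When $\nu>5$

Let $\beta>3$, and suppose that $T\succeq0$. Then

$$M(x,y)=T(x,y)+1=\frac{(1+x^2)^\beta+(1+y^2)^\beta}{\{1+(x-y)^2\}^\beta}$$

is also positive semidefinite. Fix $z=\sqrt3/2+i\tau$ with $0<\tau<1/2$. Let $\phi_\epsilon$ be the $N(0,\epsilon)$ density, extended to an entire function. For real $y$, $\phi_\epsilon(y-\bar z)$ is the complex conjugate of $\phi_\epsilon(y-z)$. Therefore

$$I_\epsilon=\iint_{\mathbb R^2}M(x,y)\,\phi_\epsilon(x-z)\,\phi_\epsilon(y-\bar z)\,dx\,dy\ge0.$$

Move the $x$ contour to $\mathbb R+i\tau$ and then the $y$ contour to $\mathbb R-i\tau$. Throughout these moves, the real parts of $1+x^2$, $1+y^2$ and $1+(x-y)^2$ are at least $1-4\tau^2>0$. So $M$ remains holomorphic and of polynomial growth, and the moves are justified. Letting $\epsilon\to0$ gives

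$$0\le\lim_{\epsilon\to0}I_\epsilon=M(z,\bar z)=\frac{2\operatorname{Re}\,(1+z^2)^\beta}{(1-4\tau^2)^\beta}.$$

Now $1+z^2=7/4-\tau^2+i\sqrt3\,\tau$, and its argument runs through $(0,\pi/6)$ as $\tau$ runs through $(0,1/2)$. Since $\beta>3$, some $\tau$ has $\beta\arg(1+z^2)\in(\pi/2,\pi)$. This is a contradiction, and the proof of Theorem 2 is complete. ∎

### Appendix A.5. Consistency

**Lemma A3.** *Assume (A). Let the empirical distributions $\mu_k$ of a triangular array $\mathbf U=(U_1,\dots,U_k)$ converge weakly to $\mu$. Suppose that either*

- *all the points lie in one compact set, or*
- *$L$ is a univariate or spherical $t$ kernel and $\log(2+|x|)$ is uniformly integrable under the $\mu_k$.*

*Then $CV(b|\mathbf U)-\log\{L(0)/b^d\}\to\Phi_b(\mu)$ uniformly in $b\in[b_0,b_1]$.*

**Proof.** The left side is the average of $\log e_i(b)$, where

$$e_i(b)=\frac{k\,(\kappa_b*\mu_k)(U_i)-1}{k-1}\le1.$$

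By equicontinuity, $\kappa_b*\mu_k\to\kappa_b*\mu$ uniformly on compact sets of $(x,b)$. The limit is continuous and positive, which proves the first case.

In the second case, choose $r$ with $\mu(|x|<r)>1/2$. For large $k$ and every $i$, at least a third of the points other than $U_i$ lie in this ball. Both $|\log e_i(b)|$ and $|\log(\kappa_b*\mu)(U_i)|$ are then at most $C\log(2+|U_i|)$, uniformly in $b$. Uniform integrability makes the contribution from outside a large compact set uniformly small. ∎

**Proof of Theorem 3.** Suppose that $f$ and $g$ are compactly supported, or that $L$ is a $t$ kernel and the logarithmic moment is finite. By the strong law of large numbers, Lemma A3 applies almost surely to $\mathbf X$, $\mathbf Y$ and $\mathbf Z$, with limits $f$, $g$ and $f_\rho$. Hence $ALB\to D_b(f,g)$ uniformly on $[b_0,b_1]$. In particular, $D_b(f,g)$ is continuous in $b$.

Condition on the data and permute the labels at random. The average of a bounded function over either permuted sample has the pooled average as its mean, and its variance is $O(1/(m+n))$. Both permuted empirical distributions therefore converge weakly to $f_\rho$ in probability. Each is bounded by a constant multiple of the pooled empirical distribution, so each inherits its support and uniform integrability.

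Applying Lemma A3 along almost surely convergent subsequences shows that the permuted statistic tends to 0 in conditional probability, uniformly on $[b_0,b_1]$. Thus $t_{m,n}\to0$ almost surely.

In case (i), Theorem 2 and continuity give $\min_{b\in[b_0,b_1]}D_b(f,g)>0$, so the power tends to 1. In case (ii), take the densities from Theorem 1(ii). Then $ALB$ has a negative limit, so the power tends to 0. ∎

**Proof of Corollary 1.** (i) Rescale the coordinates so that all bandwidths equal 1. The product kernel satisfies (A), and on the diagonal it is

$$\kappa(s,\dots,s)=(1+s^2/\nu)^{-d(\nu+1)/2}.$$

By Appendix A.4, $T$ is not positive semidefinite on this line when $d(\nu+1)/2>3$. Theorem 3(ii) applies.

(ii) Rescale to $\kappa(x)=(1+|x|^2)^{-2}$ and identify $\mathbb R^2$ with $\mathbb C$. With $q=1+|x-y|^2$ and $p=\operatorname{Re}(x\bar y)$, expansion gives

$$T=q^{-2}\big\{1+4qp+4p^2-2|x|^2|y|^2\big\}=q^{-2}+4pq^{-1}+2q^{-2}\operatorname{Re}(x^2\bar y^2).$$

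Both $q^{-1}$ and $q^{-2}$ are Gaussian scale mixtures, so each term is positive semidefinite. Thus $T\succeq\kappa(x-y)$, and (A5) holds with $C=1$. Lemma A2 and the proof of Theorem 3 finish the argument. ∎

### Appendix A.6. Hall's Kernel Satisfies (A)

Let $\psi(s)=\frac12\log^2(1+\sqrt s)$. If $\operatorname{Im}s>0$, then $\log(1+\sqrt s)$ lies in the open first quadrant, so $\operatorname{Im}\psi(s)>0$. Also $\psi\ge0$ on $(0,\infty)$ and $\psi(0+)=0$.

A nonnegative function on $(0,\infty)$ that has a finite limit at 0 and extends analytically to a self-map of the upper half-plane is a Bernstein function [9, Chapter 6]. Hence $e^{-\psi}$ is completely monotone and is the Laplace transform of a probability measure. That measure has no atom at 0, because $e^{-\psi(s)}\to0$ as $s\to\infty$. Hall's kernel is proportional to $e^{-\psi(x^2)}$, so it is a bounded Gaussian scale mixture and satisfies (A).
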